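\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Generic Dimensionality Reduction and Kernel Regression\\ without Smoothness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for regression on dimension-reduced inputs rest on the assumption that the reduced regression function is smooth. We show that this assumption can be dropped for almost every reduction. Let the input be a bounded vector in $\R^D$, $D\ge3$, with a square-integrable density, and let the output be any bounded random variable. In almost every linear coordinate system, principal component analysis (PCA) to dimension $d$ followed by Gaussian kernel regression on the same sample has squared estimation error $n^{-(D-d)/(D+d)}$, up to logarithms. The exponent is minimax optimal for the risk averaged over the coordinates, and it increases with $D$. The same rate holds for every bounded nonlinear reduction map after a small random linear perturbation. The main tool is a positivity-preserving form of the smoothing property of the Radon transform: outside an event of small probability, a generic projection of the data contains an independent additive noise.
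\end{abstract}

\section{Introduction}

Regression with many explanatory variables is often carried out in two stages. A map $P$ into a low-dimensional space $\R^d$ is obtained from the inputs, for instance by PCA, and a nonparametric method is then fitted to the pairs $(P(X_i),Y_i)$. The best predictor that remains available after the first stage is
\[
f_P(z)=\E[Y\mid P(X)=z].
\]
How fast the second stage approaches $f_P$ depends on the regularity of this function, which is usually postulated. However, $f_P$ is an average of $\E[Y\mid X]$ over the fibres of $P$, and averaging can create regularity. We ask how fast $f_P$ can be learned when no regularity is postulated at all.

\medskip
The question comes from \citet{EIT}. For PCA followed by kernel regression they obtain the rate $n^{-\beta/(\beta+1)}$, on the event that the fitted function has bounded supremum and Lipschitz norms. Here $\beta\le1$ describes how well $f_P$ is approximated in the reproducing kernel Hilbert space (RKHS). In their comparison with regression on the full input, the two-step procedure is faster only if the reduction increases $\beta$. They exhibit a gain of regularity in an errors-in-variables model, and they suggest smoothing by the reduction as an explanation of their simulations with a non-differentiable link. We prove that such smoothing is the rule, and we determine its size.

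Suppose that $X$ and $Y$ are bounded and that $X\in\R^D$ has a square-integrable density. This density may be discontinuous everywhere and need not be bounded below, and $\E[Y\mid X]$ may be any bounded measurable function. Under these conditions no convergence rate is possible for $\E[Y\mid X]$, or for $f_P$ with a prescribed projection $P$ \citep[Theorem~3.1]{GKKW}. Nevertheless, for a generic $P$, Gaussian kernel regression estimates $f_P$ with squared error
\begin{equation}\label{eq:rate}
n^{-\frac{D-d}{D+d}}
\end{equation}
up to logarithmic factors. This is the classical rate of \citet{Stone} for a function of $d$ variables with $(D-d)/4$ derivatives. For $D>3d$ it is faster than $n^{-\beta/(\beta+1)}$ for every $\beta\le1$, and it approaches the parametric rate as $D$ grows.

We prove \eqref{eq:rate} in two forms. Theorem~\ref{thm:general} treats an arbitrary bounded measurable reduction map to which a small random linear map is added. Theorem~\ref{thm:pca} treats PCA itself, without randomization or sample splitting; there it is the coordinate system of the data that is generic. Theorem~\ref{thm:lower} shows that no estimator has a better exponent, even if it knows the reduction map and the distribution of $X$.

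\medskip
It is classical that generic projections smooth densities. The underlying Fourier argument goes back to \citet{Kaufman}; see \citet{Mattila} and \citet{PS}. It gives $(D-d)/2$ derivatives to the numerator and to the denominator of the ratio that defines $f_P$. This says little about the ratio, because the denominator can be arbitrarily small. Our main technical result, Theorem~\ref{thm:noise}, supplies what is missing. It writes the projected density as a convolution of a \emph{nonnegative} function with a prescribed noise distribution, plus a nonnegative remainder of the order suggested by the Fourier argument. Thus generic reduced data resemble those of an errors-in-variables model, although no noise was added. Extracting a convolution factor by a pointwise minimum is familiar from the Bernoulli part decomposition in local limit theory \citep{McDonald}. We apply it once for each discarded coordinate, always to the remainder of the previous step, so that the gains multiply. The coordinates may be arbitrarily dependent.

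\medskip
Several other works study regression on estimated features. \citet{MRS} analyze local linear regression on generated covariates under differentiability assumptions, and \citet{BM} compare kernel smoothers based on empirical and population principal components. \citet{BHW} give risk bounds for kernel ridge regression with an independently trained feature map, which yield rates when the target is in or near the RKHS. In another direction, \citet{HL} and \citet{Leeb} show that conditional means of $X$ given most projections become nearly linear as $D\to\infty$; for fixed $D$ these approximations leave an error that does not vanish with $n$. Genericity with respect to linear perturbations is the notion used by \citet{SYC} and \citet{HK} for embeddings and fractal dimensions. \citet{CKKMS} study learning against a benchmark whose inputs receive fresh Gaussian noise. In our setting the map is drawn once, and the benchmark is the best measurable function of the exact reduced input. We know of no earlier convergence rate for this benchmark that is free of regularity assumptions.

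Like the main results of \citet{EIT}, ours concern the estimation error relative to $f_P\circ P$. They do not bound the structural error $f_P(P(X))-\E[Y\mid X]$, which can be large without further assumptions.

\medskip
Section~\ref{sec:kernel} introduces the estimator and states the smoothing and stability results. Section~\ref{sec:reduction} contains the convergence rates and the lower bound, and Section~\ref{sec:examples} discusses examples. The proofs are collected in Section~\ref{sec:proofs}.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|_q$ for the norm of $L^q$ with respect to Lebesgue measure, and $\F u(\xi)=\int e^{i\langle\xi,z\rangle}u(z)\,dz$. The rotation-invariant probability measure on the $d$-dimensional subspaces of $\R^D$ is denoted by $\mathsf m$. Constants $c,C>0$ may change from line to line.

\section{Kernel Regression: Approximation Error, Smoothing, and Stability}\label{sec:kernel}

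Subsection~\ref{sub:setting} reduces the risk of kernel regression to an approximation error. Subsection~\ref{sub:smoothing} bounds this error for generic maps, and Subsection~\ref{sub:stability} describes how the regression function changes with the map.

\subsection{Setting}\label{sub:setting}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with distribution $\rho$ on $\mathcal X\times[-1,1]$, where $\mathcal X$ is a measurable space and $n\ge4$. The distribution of $X$ is $\rho_X$. For a measurable map $A\colon\mathcal X\to\R^d$ put $f_A(z)=\E[Y\mid A(X)=z]$. If $A$ is random, then $f_A$ is formed with $A$ held fixed.

Let $\mathcal H_h$ be the RKHS of the kernel $\exp(-|z-z'|^2/h^2)$ on $\R^d$. The estimator $\boldsymbol f_{h,A}$ is obtained by clipping
\begin{equation}\label{eq:krr}
\argmin_{g\in\mathcal H_h}\ \frac1n\sum_{i=1}^n\big(g(A(X_i))-Y_i\big)^2+\frac1n\|g\|_{\mathcal H_h}^2
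\end{equation}
to $[-1,1]$. Let $\mathcal B(h,B)$ be the set of continuous $g\colon\R^d\to\R$ such that $\|g\|_2\le B$, $\|g\|_\infty\le B$, and $\F g$ vanishes on $\{|\xi|>1/h\}$. The approximation error at resolution $h$ is
\[
\mathcal E_{h,B}(A):=\inf_{g\in\mathcal B(h,B)}\|g\circ A-f_A\circ A\|^2_{L^2(\rho_X)}\le1.
\]
The following oracle inequality is of a standard type. Its second case allows the map to be learned from the regression sample.

\begin{lemma}\label{lem:oracle}
Let $0<h\le1/e$ and $B,R\ge1$. Suppose that either
\begin{itemize}
\item[(a)] $A$ is a fixed measurable map with $|A(x)|\le R$ for all $x$, or
\item[(b)] $\mathcal X$ is the unit ball of $\R^D$, and $A$ is a $d\times D$ matrix with $\|A\|_\op\le R$ that may depend on the sample.
\end{itemize}
Then
\[
\E\|\boldsymbol f_{h,A}\circ A-f_A\circ A\|^2_{L^2(\rho_X)}\le3\,\E\,\mathcal E_{h,B}(A)+C\,\frac{\log^{d+1}n}{nh^d},
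\]
where $C$ depends only on $d,B,R$ and, in case (b), on $D$.
\end{lemma}

\subsection{Smoothing by Generic Maps}\label{sub:smoothing}

We consider the following family of reduction maps.

\begin{assumption}\label{ass:generic}
Let $k>d$. The maps $P\colon\mathcal X\to\R^d$ and $V\colon\mathcal X\to\R^k$ are measurable with values in the unit balls, and $V(X)$ has a Lebesgue density $\nu$ with $\|\nu\|_2\le\kappa$, where $\kappa\ge1$. The matrix $\Theta$ is uniformly distributed on $[-1,1]^{d\times k}$ and independent of the data. We set
\[
P_\Theta:=P+\Theta V,\qquad s:=\frac{k-d}2.
\]
\end{assumption}

The choice $P=0$, $V(x)=x$, $k=D$ gives a random linear reduction, and $V(x)=\eps x$ gives a small perturbation of a given map $P$. Nothing is assumed about the relation between $P$ and $V$, or between $X$ and $Y$. Throughout this subsection, constants depend only on $d$ and $k$. We first record the classical Fourier estimate in the form that we need.

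\begin{lemma}\label{lem:fourier}
Let Assumption~\ref{ass:generic} hold, and let $W$ be a function of $(X,Y)$ with $|W|\le3$. For almost every $\Theta$, the signed measure $\E[W\mathbf 1\{P_\Theta(X)\in\cdot\,\}\mid\Theta]$ has a density $p^W_\Theta\in L^2(\R^d)$, and
\[
\E|\F p_\Theta^W(\xi)|^2\le C\kappa^2\min\{1,|\xi|^{-k}\}.
\]
\end{lemma}

Write $p_\Theta=p^1_\Theta$ for the density of the reduced input, so that $f_{P_\Theta}=p^Y_\Theta/p_\Theta$. By the lemma, numerator and denominator have Sobolev regularity of every order below $s$. This alone does not suffice. For example, $bz$ and $z^2+b^2$ are polynomials with bounded coefficients for $0<b\le1$, but their ratio moves from $-1/2$ to $1/2$ on $[-b,b]$. When $b$ is a small multiple of $h$, this causes an approximation error of order at least $h^3$, however many derivatives are available. The next theorem shows that a generic projected density rarely has such narrow valleys.

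\begin{theorem}\label{thm:noise}
Let Assumption~\ref{ass:generic} hold. Let $\omega$ be a probability measure on $\R^d$ whose support has at most $J$ points and diameter at most $\delta$. Then, for almost every $\Theta$,
\[
p_\Theta=\omega*q_\Theta+r_\Theta\qquad\text{with}\qquad q_\Theta\ge0,\quad r_\Theta\ge0,
\]
where
\[
\E\|r_\Theta\|_2^2\le C\kappa^2(J\delta)^{k-d}.
\]
\end{theorem}

In other words, outside an event of average probability at most $C\kappa(J\delta)^s$, the reduced input is distributed as the sum of some random vector and an independent noise with law $\omega$. The nonnegativity of $q_\Theta$ is what allows us to compare the values of $p_\Theta$ at neighboring points multiplicatively. Combined with Lemma~\ref{lem:fourier}, it gives the regularity of the regression function itself.

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{ass:generic} hold. There are constants $B,C\ge1$ such that for all $0<h\le1/e$,
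\[
\E\,\mathcal E_{h,B}(P_\Theta)\le C\kappa\big(h\log^4(1/h)\big)^{s}.
\]
\end{theorem}

The exponent $s$ cannot be increased, since by Lemma~\ref{lem:oracle} this would contradict Theorem~\ref{thm:lower} below. One consequence is that the approximation condition in \citet[Assumption~1(ii)]{EIT} holds automatically.

\begin{corollary}\label{cor:beta}
Let Assumption~\ref{ass:generic} hold, and let $\mathcal H$ be an RKHS into which the Sobolev space $H^m(\R^d)$ embeds continuously. For almost every $\Theta$ and every $\beta<\frac{k-d}{k-d+4m}$,
\[
\inf_{g\in\mathcal H}\Big\{\|g\circ P_\Theta-f_{P_\Theta}\circ P_\Theta\|^2_{L^2(\rho_X)}+\lambda\|g\|^2_{\mathcal H}\Big\}=O(\lambda^\beta)\qquad\text{as }\lambda\to0.
\]
\end{corollary}

\subsection{Stability with Respect to the Map}\label{sub:stability}

To pass from empirical to population principal components, we have to compare the regression functions of two nearby linear maps. Let $\mathcal X$ be the unit ball of $\R^D$, and denote the coordinates of $X$ by $X^{(1)},\dots,X^{(D)}$. Consider the weights
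\[
\mathcal W:=\{1,\ 2+Y\}\cup\{2+X^{(j)},\ 2+X^{(j)}Y: j\le D\},
\]
all of which take values in $[1,3]$. For a $d\times D$ matrix $A$, the roughness of the reduced data at scale $\eps$ is measured by
\[
N_\eps(A)^2:=\sum_{W\in\mathcal W}\int_{\R^d}\min\{1,\eps^4|\xi|^4\}\,\big|\E[We^{i\langle\xi,AX\rangle}]\big|^2\,d\xi.
\]

\begin{proposition}\label{prop:stab}
Suppose that $X$ has a density. Let $(A_t)_{t\in[0,1]}$ be a continuously differentiable path of $d\times D$ matrices of rank $d$ with $\|A_t\|_\op\le R$ and $\|\dot A_t\|_\op\le v$. For every $0<\eps\le1$,
\[
\|f_{A_1}\circ A_1-f_{A_0}\circ A_0\|^2_{L^2(\rho_X)}\le C\Big(N_\eps(A_0)+N_\eps(A_1)+\frac{v^2}{\eps^2}\int_0^1N_\eps(A_t)\,dt\Big),
\]
where $C$ depends only on $D$ and $R$.
\end{proposition}

The Wasserstein stability bound of \citet{EIT} holds for all distributions, but it deteriorates as the regularization parameter tends to zero. Proposition~\ref{prop:stab} involves no regularization. It is useful because $N_\eps$ is small for generic maps by Lemma~\ref{lem:fourier}.

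\section{Dimensionality Reduction}\label{sec:reduction}

We now turn to convergence rates, first for general reduction maps and then for PCA. The section closes with the matching lower bound.

\subsection{Estimates for General Reduction Maps}

Balancing the two terms of Lemma~\ref{lem:oracle} by means of Theorem~\ref{thm:smooth} gives our first main result.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:generic} hold and set $h=(\kappa n)^{-2/(k+d)}\log^{-4}n$. Then
\[
\E\|\boldsymbol f_{h,P_\Theta}\circ P_\Theta-f_{P_\Theta}\circ P_\Theta\|^2_{L^2(\rho_X)}\le C\,\kappa^{\frac{2d}{k+d}}\,n^{-\frac{k-d}{k+d}}\log^{5d+1}n,
\]
where $C$ depends only on $d$ and $k$. For $h=n^{-2/(k+d)}\log^{-4}n$, the same bound holds with $\kappa$ in place of $\kappa^{2d/(k+d)}$.
\end{theorem}

The expectation is over $\Theta$ and the sample. The bound is uniform over all conditional distributions of $Y$ given $X$ and over all maps $P$. In particular, $P$ may be trained by any method on independent data.

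\subsection{Principal Components in Generic Coordinates}

PCA is deterministic, so here genericity has to be a property of the data. We suppose that the inputs are recorded as $\Lambda X_1,\dots,\Lambda X_n$ for an invertible matrix $\Lambda$, and we average over $\Lambda$. The estimator does not know $\Lambda$. Let $\Sigma=\E[XX^\top]$, which is the covariance matrix if $X$ is centered, and let $\hat\Sigma_n=\frac1n\sum_iX_iX_i^\top$.

\begin{assumption}\label{ass:pca}
Let $D>d$ and $\kappa,L\ge1$.
\begin{itemize}
\item[(i)] $\mathcal X$ is the unit ball of $\R^D$, and $X$ has a density of $L^2$-norm at most $\kappa$.
\item[(ii)] $\Lambda$ is a random $D\times D$ matrix, independent of the data, with Lebesgue density at most $L$ and with singular values in $[1/L,L]$.
\item[(iii)] The $d$-th and $(d+1)$-th largest eigenvalues of $\Lambda\Sigma\Lambda^\top$ differ by at least $1/L$.
\end{itemize}
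\end{assumption}

If $\Sigma$ has a gap after its $d$-th eigenvalue, then (ii) and (iii) hold, with a suitable $L$, for the uniform distribution on any sufficiently small ball around the identity. Part (i) and the Cauchy--Schwarz inequality give $\mathbb P(|\langle X,e\rangle|\le t)\le C\kappa\sqrt t$ for unit vectors $e$. Hence the eigenvalues of $\Sigma$ lie in $[\sigma,1]$ for some $\sigma=\sigma(D,\kappa)>0$.

For a symmetric matrix $S$, let $U(S)$ be a $d\times D$ matrix whose rows are $d$ leading orthonormal eigenvectors of $\Lambda S\Lambda^\top$, and put $A(S):=U(S)\Lambda$. Thus $A(\Sigma)x$ and $A(\hat\Sigma_n)x$ are the population and the empirical principal components of the recorded input $\Lambda x$. Since the kernel is radial, the predictors below do not depend on the basis chosen in the leading eigenspace.

We call a random $d\times D$ matrix \emph{$L'$-diffuse} if its singular values lie in $[1/L',L']$ and the distribution of its row space is at most $L'\mathsf m$.

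\begin{lemma}\label{lem:diffuse}
Let Assumption~\ref{ass:pca} hold and put $s=(D-d)/2$.
\begin{itemize}
\item[(i)] There is $L'=L'(D,\kappa,L)$ such that $A(S)$ is $L'$-diffuse for every fixed symmetric $S$ with eigenvalues in $[\sigma/2,1]$.
\item[(ii)] There are $B',C$, depending only on $D,\kappa,L'$, such that every $L'$-diffuse $A$ satisfies, for $0<h\le1/e$ and $0<\eps\le1$,
\[
\E\,\mathcal E_{h,B'}(A)\le C\big(h\log^4(1/h)\big)^s,\qquad \E N_\eps(A)\le C\eps^{\min\{s,2\}}\log^{1/2}(e/\eps).
\]
\end{itemize}
\end{lemma}

\subsection{Convergence Rate for PCA and Kernel Regression}

Conditionally on $X_1,\dots,X_n$, Lemma~\ref{lem:diffuse} applies along the whole segment from $\Sigma$ to $\hat\Sigma_n$, provided that this segment is short. Together with Proposition~\ref{prop:stab}, this controls the error with respect to the \emph{population} target.

\begin{theorem}\label{thm:pca}
Let Assumption~\ref{ass:pca} hold with $D\ge3$. Put $A=A(\Sigma)$, $\hat A_n=A(\hat\Sigma_n)$ and $h=n^{-2/(D+d)}\log^{-4}n$. Then
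\[
\E\|\boldsymbol f_{h,\hat A_n}\circ\hat A_n-f_A\circ A\|^2_{L^2(\rho_X)}\le C\,n^{-\frac{D-d}{D+d}}\log^{5d+1}n,
\]
where $C$ depends only on $D,\kappa,L$.
\end{theorem}

Both steps use the same $n$ observations, and the tuning parameters depend only on $n$, $d$ and $D$. For an individual coordinate system we obtain the following statement, which needs no assumption on the spectrum.

\begin{corollary}\label{cor:ae}
Let Assumption~\ref{ass:pca}(i) hold with $D\ge3$. For Lebesgue-almost every fixed $\Lambda\in\R^{D\times D}$, the risk in Theorem~\ref{thm:pca} is $O(n^{-(D-d)/(D+d)}\log^{5d+3}n)$ along $n=2^j$.
\end{corollary}

For other values of $n$, the same order is attained by using the first $2^{\lfloor\log_2n\rfloor}$ observations.

\subsection{Lower Bound}

The difficulty in a lower bound is that a single distribution has to be hard for most projections simultaneously.

\begin{theorem}\label{thm:lower}
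Let $D>d$. There are $\kappa_0\ge1$ and a matrix $\Sigma_0$ with distinct positive eigenvalues, depending only on $D$, with the following property. For every $\eta\in(0,1)$ there is $c>0$ such that for all large $n$ one can find
\begin{itemize}
\item a distribution $\rho_X$ on the unit ball whose density has $L^2$-norm at most $\kappa_0$, with $\|\Sigma-\Sigma_0\|_\op\le n^{-(D-d)/(D+d)}$,
\item a finite set $\mathcal G$ of functions with values in $[-1,1]$, and
\item a set $\mathcal U$ of $d$-dimensional subspaces with $\mathsf m(\mathcal U)\ge1-\eta$,
\end{itemize}
such that for every $d\times D$ matrix $A$ with row space in $\mathcal U$ and every estimator $\hat F\colon\R^D\to\R$,
\[
\frac1{\#\mathcal G}\sum_{g\in\mathcal G}\E_g\|\hat F-f_A\circ A\|^2_{L^2(\rho_X)}\ge c\,n^{-\frac{D-d}{D+d}}.
\]
Here $\E_g$ and $f_A$ refer to the model $Y=g(X)$, and $\hat F$ may depend on $A$ and $\rho_X$ as well as on the sample.
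\end{theorem}

If $A$ is random and its row space has distribution at most $L'\mathsf m$, we take $\eta=1/(2L')$ and average over $A$, which loses only a factor of two. This applies to $A=\Theta$, whose distribution is at most a constant times that of a standard Gaussian matrix. By Lemma~\ref{lem:diffuse}(i), it also applies to $A(\Sigma)$ when $\Lambda$ is uniform on a small ball around the identity, chosen so that Assumption~\ref{ass:pca} holds for all $\Sigma$ near $\Sigma_0$. Therefore the exponents in Theorems~\ref{thm:general} and~\ref{thm:pca} are minimax optimal for $\kappa\ge\kappa_0$. Unlabeled data cannot improve them, since $\rho_X$ is known in Theorem~\ref{thm:lower}.

The densities in the construction are not uniformly bounded. For the smaller class of uniformly bounded densities, the same proof with $h=n^{-1/D}$ gives the lower bound $n^{-(D-d)/D}$. We leave the exact exponent for that class open.

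\section{Examples}\label{sec:examples}

The following examples illustrate the scope of the results and the role of genericity.

\begin{example}[A non-differentiable link]
\citet{EIT} simulate inputs that are uniform on a rotated box with $D=10$ and $d=2$, and they use the link $|\sin(2\sum_jx^{(j)})|$. The minimax rate for Lipschitz regression is $n^{-1/6}$ in ten variables and $n^{-1/2}$ in two. After almost any linear change of coordinates, Corollary~\ref{cor:ae} gives the rate $n^{-2/3}$ for the reduced target, up to logarithms. This remains true if the link is replaced by any bounded measurable function. The constant may be large when the box is thin, so this is an asymptotic statement.
\end{example}

\begin{example}[Nonlinear encoders]
Let $X$ satisfy Assumption~\ref{ass:pca}(i), and let $P$ be any map into the unit ball of $\R^d$ that was trained on independent data, such as an autoencoder. Take $V(x)=\eps x$ with $\eps\le1$. Then $|P_\Theta-P|\le\eps\sqrt{dD}$ everywhere, and the density of $V(X)$ has norm at most $\eps^{-D/2}\kappa$. The bound of Theorem~\ref{thm:general} therefore grows by at most a factor $\eps^{-d}$. A perturbation with $\eps=1/\log n$ tends to zero and still gives the rate \eqref{eq:rate} up to logarithms.
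\end{example}

\begin{example}[Inputs without a density]
If $X$ lies in the unit ball of a Hilbert space and some $k$ of its coordinates have a square-integrable joint density, we can take these coordinates as $V$. The bound of Theorem~\ref{thm:general} then does not involve the ambient dimension. Singular distributions on the unit ball of $\R^D$ are covered as well. Suppose that $\E|X_1-X_2|^{-k}<\infty$ for an integer $d<k<D$. If $V$ is a uniformly random $k\times D$ matrix with orthonormal rows, then $VX$ has a square-integrable density for almost every $V$ \citep[Theorem~9.7]{Mattila}. The row space of $\Theta V$ has distribution $\mathsf m$, so regression on a uniformly random projection attains the exponent $(k-d)/(k+d)$.
\end{example}

\begin{example}[Exceptional maps]
Let $X$ be uniform on a centered box whose first $d$ sides are the longest, and let $Y=g(X^{(1)})$ with $g$ measurable. For $\Lambda=I$ the reduced regression function is $g$ itself, and no rate is possible \citep[Theorem~3.1]{GKKW}. Hence the null set in Corollary~\ref{cor:ae} cannot be removed.
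\end{example}

\section{Proofs}\label{sec:proofs}

Densities that depend on $\Theta$ are taken in jointly measurable versions, and identities between densities hold almost everywhere.

\subsection{Proofs for Section~\ref{sec:kernel}}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
The left-hand side is at most $4$, so we may assume $h^{-d}\le n$. For $g\in\mathcal B(h,B)$,
\[
\|g\|_{\mathcal H_h}^2=(2\pi)^{-d}(\sqrt\pi h)^{-d}\int|\F g(\xi)|^2e^{h^2|\xi|^2/4}\,d\xi\le B^2h^{-d}.
\]
Comparison with zero shows that the minimizer in \eqref{eq:krr} has squared norm at most $n$. All these functions thus lie in the ball of radius $B\sqrt n$ in $\mathcal H_h$. Let $\mathcal C$ consist of the functions $g\circ A'$, clipped at level $1$ or at level $B$, where $g$ is in this ball. Here $A'=A$ in case (a), and $A'$ ranges over all matrices of norm at most $R$ in case (b).

By \citet[Lemma~4.5]{VZ}, for $\eps<1/2$ the unit ball of $\mathcal H_h$ has an $\eps$-net in the supremum norm on $[-R,R]^d$ of log-cardinality at most $Ch^{-d}\log^{d+1}(1/\eps)$. Functions in our ball are Lipschitz with constant $\sqrt{2n}B/h\le Cn^{3/2}$, so discretizing the matrix in case (b) adds at most $C\log n$. Hence $\mathcal C$ has a $(1/n)$-net in the supremum norm of log-cardinality at most $Ch^{-d}\log^{d+1}n$.

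For $F,F'\in\mathcal C$, the function $\ell(x,y)=(y-F(x))^2-(y-F'(x))^2$ satisfies $|\ell|\le C$ and $\int\ell^2\,d\rho\le C\|F-F'\|^2_{L^2(\rho_X)}$. We apply Bernstein's inequality to all pairs from the net. With probability at least $1-1/n$ we obtain, simultaneously for all $F,F'\in\mathcal C$,
\[
\int\ell\,d\rho\le\frac1n\sum_{i=1}^n\ell(X_i,Y_i)+\frac14\|F-F'\|^2_{L^2(\rho_X)}+C\,\frac{\log^{d+1}n}{nh^d}.
\]
Take $F=\boldsymbol f_{h,A}\circ A$ and $F'=g\circ A$ with $g\in\mathcal B(h,B)$. Clipping does not increase the empirical risk, so the empirical mean is at most $B^2h^{-d}/n$. Let $e$ and $e'$ be the squared distances of $F$ and $F'$ from $f_A\circ A$ in $L^2(\rho_X)$. Both $F$ and $F'$ are functions of $A(x)$, so $\int\ell\,d\rho=e-e'$. Moreover, $\|F-F'\|^2_{L^2(\rho_X)}\le2e+2e'$. It follows that $e\le3e'+C\log^{d+1}n/(nh^d)$. We take the infimum over $g$ and then the expectation. The exceptional event contributes at most $4/n$.
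\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Let $\theta_1,\dots,\theta_k$ be the columns of $\Theta$. For $\xi\ne0$, the variables $\langle\xi,\theta_l\rangle$ are independent and have densities bounded by $\sqrt d/(2|\xi|)$. Plancherel's theorem gives, for $j\le k$ and $\psi\in L^1\cap L^2(\R^j)$,
\begin{equation}\label{eq:planch}
\E\Big|\int e^{i\sum_{l\le j}\langle\xi,\theta_l\rangle v_l}\,\psi(v)\,dv\Big|^2\le C|\xi|^{-j}\|\psi\|_2^2.
\end{equation}
We prove slightly more than is stated, for use in the next proof. For $d<j\le k$ put $Z_j=P(X)+\sum_{l\le j}\theta_lV_l(X)$. Given $\Theta$, let $\mu_j^W$ be the distribution of $(Z_j,V_{j+1}(X),\dots,V_k(X))$ weighted by $W$. Its Fourier transform in the first $d$ variables is
\[
\Phi_j(\xi,v_{>j})=\int e^{i\sum_{l\le j}\langle\xi,\theta_l\rangle v_l}\,\nu(v)\,\E\big[We^{i\langle\xi,P(X)\rangle}\,\big|\,V(X)=v\big]\,dv_1\cdots dv_j.
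\]
The conditional expectation has modulus at most $3$ and does not depend on $\Theta$. We use \eqref{eq:planch} for $|\xi|\ge1$, and the Cauchy--Schwarz inequality on the bounded support of $\nu$ for $|\xi|<1$. This yields
\begin{equation}\label{eq:partial}
\E\int|\Phi_j(\xi,v_{>j})|^2\,dv_{>j}\le C\kappa^2\min\{1,|\xi|^{-j}\}.
\end{equation}
Since $j>d$, the right-hand side is integrable in $\xi$. By Plancherel's theorem, $\mu_j^W$ almost surely has a square-integrable density. The lemma is the case $j=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
For $d<j\le k$, let $u_j(z,v_{>j})$ be the density of the measure $\mu^1_j$ from the preceding proof. It depends only on $\theta_1,\dots,\theta_j$, and $u_k=p_\Theta$. In this proof, convolutions, Fourier transforms and the differences $\Delta_tu=u(\cdot+t)-u$ act on the variable $z\in\R^d$ only.

\emph{Splitting one function.} Let $T$ be the support of $\omega$, and let $\omega_t$ be the mass of $t\in T$. For an integrable function $u\ge0$ define
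\[
\mathsf Qu(z):=\min_{t'\in T}u(z+t'),\qquad \mathsf Ru:=u-\omega*\mathsf Qu,
\]
with the other variables held fixed. For each $t\in T$ we have $0\le\mathsf Qu(z-t)\le u(z)$. Therefore $\mathsf Qu\ge0$ and $0\le\mathsf Ru\le u$. Furthermore,
\[
\mathsf Ru(z)=\sum_{t\in T}\omega_t\max_{t'\in T}\big(u(z)-u(z+t'-t)\big),
\]
so Jensen's inequality gives
\begin{equation}\label{eq:split}
\|\mathsf Ru\|_2^2\le\sum_{t,t'\in T}\omega_t\|\Delta_{t'-t}u\|_2^2.
\end{equation}

\emph{The first $d+1$ coordinates.} By \eqref{eq:partial},
\[
\E\|\Delta_tu_{d+1}\|_2^2\le C\kappa^2\int_{\R^d}\min\{4,|t|^2|\xi|^2\}\,|\xi|^{-d-1}\,d\xi\le C\kappa^2|t|.
\]
Set $q_{d+1}=\mathsf Qu_{d+1}$ and $r_{d+1}=\mathsf Ru_{d+1}$. Then \eqref{eq:split} gives $\E\|r_{d+1}\|_2^2\le C\kappa^2J\delta$.

\emph{One further coordinate.} Let $d<j<k$. Suppose that $u_j=\omega*q_j+r_j$, where $q_j,r_j\ge0$ depend only on $\theta_1,\dots,\theta_j$. We have $u_{j+1}=\mathsf Su_j$ for the operator
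\[
\mathsf Su(z,v_{>j+1}):=\int u(z-\theta_{j+1}v_{j+1},\,v_{j+1},\,v_{>j+1})\,dv_{j+1}.
\]
This operator is linear, preserves nonnegativity and commutes with convolution by $\omega$. Hence $u_{j+1}=\omega*q_{j+1}+r_{j+1}$ with
\[
q_{j+1}:=\mathsf Sq_j+\mathsf Q\mathsf Sr_j\ge0,\qquad r_{j+1}:=\mathsf R\mathsf Sr_j\ge0.
\]
The Fourier transform of $\mathsf Sr_j$ is $\int e^{i\langle\xi,\theta_{j+1}\rangle v_{j+1}}\F r_j(\xi,v_{>j})\,dv_{j+1}$, and $\theta_{j+1}$ is independent of $r_j$. We apply \eqref{eq:planch} in one variable. Since $\min\{4,|t|^2|\xi|^2\}\le2|t||\xi|$, we find
\begin{align*}
\E\big[\|\Delta_t\mathsf Sr_j\|_2^2\,\big|\,\theta_1,\dots,\theta_j\big]
&\le C\iint\frac{\min\{4,|t|^2|\xi|^2\}}{|\xi|}\,|\F r_j(\xi,v_{>j})|^2\,d\xi\,dv_{>j}\\
&\le C|t|\,\|r_j\|_2^2.
\end{align*}
By \eqref{eq:split}, $\E\|r_{j+1}\|_2^2\le CJ\delta\,\E\|r_j\|_2^2$. Induction gives $\E\|r_k\|_2^2\le C\kappa^2(J\delta)^{k-d}$.
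\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $p=p_\Theta$, $a=p^Y_\Theta$ and $f=f_{P_\Theta}$, so that $a=fp$ and $|f|\le1$. The functions $p$ and $a$ vanish outside the centered ball $\mathbb B$ of radius $1+\sqrt{dk}$. Let $0<b\le1/e$, to be chosen in Step~4, and put
\[
\tau:=\kappa\big(b\log^2(1/b)\big)^s.
\]
We work with those cubes $Q=b(\iota+[-1,1]^d)$, $\iota\in\mathbb Z^d$, that meet $\mathbb B$. There are at most $Cb^{-d}$ of them, and almost every point lies in at most $2^d$. Let $\tilde Q\subset\mathbb C^d$ be the closed polydisc with center $b\iota$ and radius $2b$. Fix the integer $\ell=\lfloor s\rfloor+1$. By scaling and equivalence of norms, there is $C_0=C_0(d,\ell)\ge1$ such that every polynomial $\pi$ of degree less than $\ell$ satisfies
\begin{equation}\label{eq:norms}
\sup_{\tilde Q}|\pi|\le\frac{C_0}{|Q|}\int_Q|\pi|.
\end{equation}
Set $\gamma:=1/(8C_0)$.

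\emph{Step 1: comparison of neighboring values.} We claim that for $t\in[-2b,2b]^d$,
\begin{equation}\label{eq:harnack}
\E\int\big(p(z-t)-(1+\gamma)p(z)\big)_+\,dz\le C\tau.
\end{equation}
We may assume $t\neq0$. Apply Theorem~\ref{thm:noise} to the probability measure $\omega$ with masses $\omega_j$ proportional to $(1+\gamma)^{-j}$ at the points $jt$, $0\le j<J$. Then $p=\omega*q+r$. Because $\omega_j=(1+\gamma)\omega_{j+1}$ and $q,r\ge0$,
\begin{align*}
p(z-t)&=(1+\gamma)\sum_{j=1}^{J-1}\omega_j\,q(z-jt)+\omega_{J-1}\,q(z-Jt)+r(z-t)\\
&\le(1+\gamma)p(z)+\omega_{J-1}\,q(z-Jt)+r(z-t).
\end{align*}
We have $\int q\le1$. Since $0\le r\le p$, the function $r$ vanishes outside $\mathbb B$, so $\|r\|_1\le C\|r\|_2$. The left-hand side of \eqref{eq:harnack} is therefore at most $(1+\gamma)^{1-J}+C\kappa(J^2b)^s$. Choosing $J=\lceil C\log(1/b)\rceil$ proves the claim.

\emph{Step 2: local polynomials.} Let $u\in\{p,a\}$. Write $u=u'+u''$, where $\F u'$ is the restriction of $\F u$ to $\{|\xi|\le1/b\}$. Lemma~\ref{lem:fourier} and $\ell>s$ give
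\[
\E\big[b^{2\ell}\|\nabla^\ell u'\|_2^2+\|u''\|_2^2\big]\le C\kappa^2b^{2s}.
\]
By the Poincar\'e inequality of order $\ell$, on each cube there is a real polynomial $u_Q$ of degree less than $\ell$ with $\|u'-u_Q\|_{L^2(Q)}\le Cb^\ell\|\nabla^\ell u'\|_{L^2(Q)}$. The cubes have bounded overlap and bounded total volume, so the Cauchy--Schwarz inequality gives $\E\sum_Q\int_Q|u-u_Q|\le C\kappa b^s$. Define
\[
e_Q:=\int_Q|p-p_Q|+\int_Q|a-a_Q|+\frac1{|Q|}\int_Q\int_Q\big(p(z')-(1+\gamma)p(z)\big)_+\,dz\,dz'.
\]
In the last term substitute $z'=z-t$, where $t\in[-2b,2b]^d$, and sum over $Q$. With \eqref{eq:harnack} we obtain
\begin{equation}\label{eq:sum}
\E\sum_Qe_Q\le C\tau.
\end{equation}

\emph{Step 3: local ratios.} Let $m_Q=\int_Qp$ and $\bar p=m_Q/|Q|$. We construct a function $f_Q$, holomorphic near $\tilde Q$ and real on $Q$, such that
\begin{equation}\label{eq:local}
\sup_{\tilde Q}|f_Q|\le4C_0,\qquad\int_Q|f-f_Q|\,p\le8C_0\,e_Q.
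\end{equation}
If $e_Q\ge\gamma m_Q$, then $f_Q=0$ has these properties. Suppose that $e_Q<\gamma m_Q$. By symmetry in $z$ and $z'$,
\begin{align*}
\int_Q|p-\bar p|&\le\frac2{|Q|}\int_Q\int_Q\big(p(z')-p(z)\big)_+\,dz\,dz'\\
&\le2\gamma m_Q+\frac2{|Q|}\int_Q\int_Q\big(p(z')-(1+\gamma)p(z)\big)_+\,dz\,dz'.
\end{align*}
Hence $\int_Q|p_Q-\bar p|\le2\gamma m_Q+2e_Q\le4\gamma m_Q$. Also $\int_Q|a_Q|\le m_Q+e_Q\le2m_Q$. By \eqref{eq:norms}, on $\tilde Q$ we have
\[
|p_Q-\bar p|\le\bar p/2,\qquad|a_Q|\le2C_0\,\bar p.
\]
Thus $f_Q:=a_Q/p_Q$ is holomorphic and satisfies the first bound in \eqref{eq:local}. The second follows from the identity $(f-f_Q)p=(a-a_Q)+f_Q(p_Q-p)$.

\emph{Step 4: gluing.} Choose a smooth $\chi\ge0$ with support in $[-1,1]^d$ such that $\sum_{\iota\in\mathbb Z^d}\chi(\cdot-\iota)=1$ and $\|\partial_l^j\chi\|_\infty\le C^{j+1}(j!)^2$ for all $l\le d$ and $j\ge0$. For example, convolve the indicator of $[-\frac12,\frac12]^d$ with the probability density on this cube proportional to $\prod_l\exp(-1/(1-4y_l^2))$. Put
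\[
\tilde f(z):=\sum_Q\chi(z/b-\iota)f_Q(z).
\]
Then $\|\tilde f\|_\infty\le4C_0$ and $\|\tilde f\|_2\le C$. The cutoffs sum to one on $\mathbb B$, so \eqref{eq:sum} and \eqref{eq:local} give $\E\int|f-\tilde f|\,p\le C\tau$.

By Cauchy's estimates and the Leibniz rule, the functions $y\mapsto\chi(y)f_Q(b(\iota+y))$ satisfy derivative bounds of the same form as $\chi$, uniformly in $Q$ and $\Theta$. Their Fourier transforms are therefore bounded by $\inf_jC^{j+1}(j!)^2|\xi|^{-j}\le Ce^{-c\sqrt{|\xi|}}$. Rescaling and summing over at most $Cb^{-d}$ cubes, we obtain
\[
|\F\tilde f(\xi)|\le Ce^{-c\sqrt{b|\xi|}}.
\]
Let $\F g$ be the restriction of $\F\tilde f$ to $\{|\xi|\le1/h\}$. Then $\|g\|_2\le\|\tilde f\|_2$ and
\[
\|g-\tilde f\|_\infty\le Cb^{-d}e^{-c\sqrt{b/h}}\le Ch^s
\]
for $b=C_1h\log^2(1/h)$ with a sufficiently large constant $C_1$. This choice satisfies $b\le1/e$ when $h$ is below some constant $h_0$; for $h\ge h_0$ the theorem follows from $\mathcal E_{h,B}\le1$. We conclude that $g\in\mathcal B(h,B)$ for a constant $B$, and
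\[
\E\int(f-g)^2p\le(1+B)\,\E\int|f-g|\,p\le C(\tau+h^s)\le C\kappa\big(h\log^4(1/h)\big)^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Denote the infimum by $I_\Theta(\lambda)$. Every $g\in\mathcal B(h,B)$ satisfies $\|g\|^2_{\mathcal H}\le Ch^{-2m}$. For small $\lambda$, Theorem~\ref{thm:smooth} with $h=\lambda^{1/(s+2m)}$ gives $\E I_\Theta(\lambda)\le C\kappa\lambda^{s/(s+2m)}\log^{4s}(1/\lambda)$. For every rational $\beta<s/(s+2m)$, the series $\sum_j2^{j\beta}I_\Theta(2^{-j})$ thus has finite expectation and converges almost surely. The claim follows because $I_\Theta$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $\phi$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|z|^2})$, and let $\phi_\eps=\eps^{-d}\phi(\cdot/\eps)$. The function $\phi$ is an even Schwartz function with $|\nabla\phi|\le\phi$. For a bounded weight $W$, let $p_t^W$ be the density of $\E[W\mathbf 1\{A_tX\in\cdot\,\}]$ and put
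\[
u_t^W(z):=p_t^W*\phi_\eps(z)=\E[W\phi_\eps(z-A_tX)].
\]
We omit the superscript when $W=1$. Both $|1-\F\phi(\xi)|$ and $|\xi|^2|\F\phi(\xi)|$ are at most $C\min\{1,|\xi|^2\}$. Hence, for $W\in\mathcal W$ and $l\le d$,
\begin{equation}\label{eq:mollify}
\|p^W_t-u^W_t\|_2+\eps^2\|\partial_l^2u_t^W\|_2\le CN_\eps(A_t).
\end{equation}
Set $g_t=u_t^Y/u_t$, so that $|g_t|\le1$. The densities $p_t^W$ vanish outside the centered ball $\mathbb B$ of radius $R$, and $(g_t-f_{A_t})p_t=g_t(p_t-u_t)+(u_t^Y-p_t^Y)$. By \eqref{eq:mollify} and linearity in $W$,
\begin{equation}\label{eq:ends}
\|g_t\circ A_t-f_{A_t}\circ A_t\|^2_{L^2(\rho_X)}\le2\int_{\mathbb B}|g_t-f_{A_t}|\,p_t\le CN_\eps(A_t).
\end{equation}

It remains to compare $g_0\circ A_0$ and $g_1\circ A_1$. Put $\Gamma_t=\sum_{W\in\mathcal W}|\nabla u_t^W|/u_t^W$, which is at most $C/\eps$. Since $u_t\le u^W_t\le3u_t$ for $W\in\mathcal W$, linearity gives $|\nabla u_t^{W'}|\le C\Gamma_tu_t$ for $W'\in\{1,Y,X^{(j)},X^{(j)}Y\}$. For $W\in\{1,Y\}$ we have
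\[
\partial_tu^W_t=-\sum_{j\le D}\big\langle\dot A_te_j,\nabla u_t^{X^{(j)}W}\big\rangle,
\]
where $e_1,\dots,e_D$ is the standard basis. The quotient rule now yields $|\frac d{dt}g_t(A_tx)|\le Cv\,\Gamma_t(A_tx)$ for $|x|\le1$. Consequently,
\begin{equation}\label{eq:path}
\|g_1\circ A_1-g_0\circ A_0\|^2_{L^2(\rho_X)}\le Cv^2\int_0^1\int_{\mathbb B}\Gamma_t^2\,p_t\,dz\,dt.
\end{equation}
To bound the inner integral we use an inequality of \citet{LV}, whose short proof we recall. For $u=u_t^W$ with $W\in\mathcal W$, the integral $I=\int(\partial_lu)^4/u^2$ is finite because $|\nabla u|\le u/\eps$. Integrating $\partial_l((\partial_lu)^3/u)$ over $\R^d$ gives
\[
I=3\int\frac{(\partial_lu)^2}u\,\partial_l^2u\le3\sqrt I\,\|\partial_l^2u\|_2.
\]
Therefore $\int_{\mathbb B}(\partial_lu)^2/u\le C\sqrt I\le C\|\partial_l^2u\|_2$. With \eqref{eq:mollify} it follows that
\[
\int_{\mathbb B}\Gamma_t^2\,p_t\le\int_{\mathbb B}\Gamma_t^2\,u_t+\frac C{\eps^2}\int_{\mathbb B}|p_t-u_t|\le\frac C{\eps^2}N_\eps(A_t).
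\]
Insert this into \eqref{eq:path} and combine with \eqref{eq:ends} for $t=0,1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:reduction}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Both choices of $h$ satisfy $h\le1/e$, since $n\ge4$. We apply Lemma~\ref{lem:oracle}(a) conditionally on $\Theta$, with $R=1+\sqrt{dk}$, and then Theorem~\ref{thm:smooth}. If $h^{-d}\le n$, then $\log(1/h)\le\log n$, and the risk is at most
\[
C\kappa(h\log^4n)^s+C\,\frac{\log^{d+1}n}{nh^d}.
\]
If $h^{-d}>n$, this bound is trivially true. Since $s+d=(k+d)/2$, inserting either value of $h$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diffuse}]
(i) The singular values of $U(S)\Lambda$ lie in $[1/L,L]$. The matrix $G=\Lambda S^{1/2}$ has a bounded density and a bounded norm, uniformly in $S$. Its distribution is therefore at most a constant times that of a standard Gaussian matrix. In particular, its singular values are almost surely distinct. Let $E_{\rm l}$ and $E_{\rm r}$ be its leading $d$-dimensional left and right singular subspaces. For a Gaussian matrix $E_{\rm r}$ has distribution $\mathsf m$, so here its distribution is at most $C\mathsf m$. Since $\Lambda S\Lambda^\top=GG^\top$, the row space of $A(S)$ is
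\[
\Lambda^\top E_{\rm l}=S^{-1/2}G^\top E_{\rm l}=S^{-1/2}E_{\rm r}.
\]
The map $E\mapsto S^{-1/2}E$ is a diffeomorphism of the compact manifold of $d$-dimensional subspaces. Its Jacobian is continuous in $(S,E)$, and $S$ ranges over a compact set. The Jacobian is thus bounded below, which proves (i).

(ii) We use Assumption~\ref{ass:generic} with $P=0$, $V(x)=x$ and $k=D$. Let $\mathcal M$ be the set of $d\times D$ matrices with singular values in $[1/2,1]$. It has positive volume, is contained in $[-1,1]^{d\times D}$, and is invariant under right multiplication by orthogonal matrices. The row space of a uniform element of $\mathcal M$ therefore has distribution $\mathsf m$. Given $A$, draw $\Theta'$ from the conditional distribution of such an element, given that its row space equals that of $A$. Because $A$ is diffuse, the distribution of $\Theta'$ is at most a constant times that of $\Theta$.

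We have $\Theta'=TA$ for a $d\times d$ matrix $T$ with singular values in $[1/(2L'),L']$, and $f_A\circ A=f_{\Theta'}\circ\Theta'$. If $g\in\mathcal B(L'h,B)$, then $g\circ T\in\mathcal B(h,B')$ with $B'=(2L')^{d/2}B$. Hence $\mathcal E_{h,B'}(A)\le\mathcal E_{L'h,B}(\Theta')$. The first bound follows from Theorem~\ref{thm:smooth} if $L'h\le1/e$, and it is trivial otherwise.

A linear change of the variable $\xi$ gives $N_\eps(A)\le CN_\eps(\Theta')$. By Lemma~\ref{lem:fourier},
\[
\E N_\eps(A)^2\le C\int_{\R^d}\min\{1,\eps^4|\xi|^4\}\min\{1,|\xi|^{-D}\}\,d\xi\le C\eps^{\min\{2s,4\}}\log(e/\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Put $s=(D-d)/2$ and $\Delta=\|\hat\Sigma_n-\Sigma\|_\op$. Since $|X|\le1$, passing to the Frobenius norm gives $\E\Delta^2\le1/n$. The event
\[
\Omega_n:=\big\{\Delta\le\min\{\sigma/2,\ 1/(4L^3)\}\big\}
\]
depends only on $X_1,\dots,X_n$, and its complement has probability at most $C/n$.

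Condition on a sample in $\Omega_n$. This does not change the distribution of $\Lambda$. For $t\in[0,1]$, the matrix $S_t=(1-t)\Sigma+t\hat\Sigma_n$ has eigenvalues in $[\sigma/2,1]$. By Weyl's inequality, $\Lambda S_t\Lambda^\top$ has a gap of at least $1/(2L)$ after its $d$-th eigenvalue. The projector $\Pi_t$ onto its leading $d$-dimensional eigenspace is therefore smooth in $t$, with $\|\dot\Pi_t\|_\op\le C\Delta$. The solution of
\[
\dot O_t=(\dot\Pi_t\Pi_t-\Pi_t\dot\Pi_t)O_t,\qquad O_0=I,
\]
is orthogonal and satisfies $O_t\Pi_0O_t^\top=\Pi_t$ \citep[Section~II.4.2]{Kato}. Put $A_t=U(\Sigma)O_t^\top\Lambda$. This matrix equals $A(S_t)$ up to an orthogonal factor on the left, so it is $L'$-diffuse for each $t$ by Lemma~\ref{lem:diffuse}(i). Moreover, $\|\dot A_t\|_\op\le C\Delta$.

We apply Proposition~\ref{prop:stab} with $\eps=n^{-1/2}$ and $v=C\Delta$, and we average over $\Lambda$ using Lemma~\ref{lem:diffuse}(ii). Averaging also over the sample and adding the contribution of $\Omega_n^c$, we obtain
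\begin{equation}\label{eq:pca1}
\E\|f_{\hat A_n}\circ\hat A_n-f_A\circ A\|^2_{L^2(\rho_X)}\le C(1+n\E\Delta^2)\,n^{-\min\{s,2\}/2}\log^{1/2}n+\frac Cn.
\end{equation}
Since $D\ge3$, we have $s+d\ge2$, and hence $\min\{s,2\}/2\ge s/(s+d)$. The right-hand side of \eqref{eq:pca1} is thus of the claimed order.

The same conditioning gives $\E\,\mathcal E_{h,B'}(\hat A_n)\le C(h\log^4(1/h))^s+C/n$. Now apply Lemma~\ref{lem:oracle}(b) conditionally on $\Lambda$, with $R=L$, and average over $\Lambda$. This yields
\[
\E\|\boldsymbol f_{h,\hat A_n}\circ\hat A_n-f_{\hat A_n}\circ\hat A_n\|^2_{L^2(\rho_X)}\le C\big(h\log^4(1/h)\big)^s+C\,\frac{\log^{d+1}n}{nh^d}\le Cn^{-\frac s{s+d}}\log^{5d+1}n.
\]
Together with \eqref{eq:pca1} and the triangle inequality, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Since $\Sigma$ is invertible, the product of $\det\Lambda$ and the discriminant of the characteristic polynomial of $\Lambda\Sigma\Lambda^\top$ is a nonzero polynomial in $\Lambda$. Its zero set is a closed null set, and the complement is a countable union of closed balls. The uniform distribution on each of these balls satisfies Assumption~\ref{ass:pca} for some $L$. Let $R_n(\Lambda)$ be the risk for fixed $\Lambda$, and let $\psi_n=n^{-(D-d)/(D+d)}\log^{5d+1}n$. By Theorem~\ref{thm:pca}, the series $\sum_{j\ge2}j^{-2}R_{2^j}(\Lambda)/\psi_{2^j}$ is integrable over each ball. Its terms are therefore bounded for almost every $\Lambda$.
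\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=n^{-2/(D+d)}$ and $N=\lfloor\delta h^{-d}\rfloor$, where $\delta\in(0,1]$ is chosen below. We take $n$ so large that $h<1/8$.

\emph{Choice of centers.} Let $x_1,\dots,x_N$ be independent and uniform on the centered ball of radius $1/2$ in $\R^D$. For a $d$-dimensional subspace with orthogonal projector $\Pi$, call an index $j$ \emph{visible} if
\[
|\Pi x_j|>1/4\qquad\text{and}\qquad|\Pi(x_j-x_l)|>2h\quad\text{for all }l\ne j.
\]
The first condition holds with a probability $p_0=p_0(d,D)>0$, independently over $j$. The second fails with probability at most $CNh^d\le C\delta$, because $\Pi x_l$ has a bounded density on the subspace. By the inequalities of Chebyshev and Markov, there are at least $p_0N/4$ visible indices, except with probability at most $4/(p_0N)+4C\delta/p_0$. This is at most $\eta$ if $\delta$ is small and $n$ is large. By Fubini's theorem we can fix $x_1,\dots,x_N$ so that the set $\mathcal U$ of subspaces with at least $p_0N/4$ visible indices satisfies $\mathsf m(\mathcal U)\ge1-\eta$.

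\emph{The design.} Let $I$ be the set of indices with $|x_j|>1/4$ and $|x_j-x_l|>2h$ for all $l\ne j$. Every index that is visible for some subspace belongs to $I$. Let $\nu_j$ be the uniform density on the ball $\mathbb B_j$ with center $x_j$ and radius $h$. Let $\nu_0$ be the uniform density on a fixed centered box with distinct side lengths inside the ball of radius $1/8$, and let $\Sigma_0$ be its covariance matrix. Define $\rho_X$ by the density
\[
\Big(1-\frac{\#I}n\Big)\nu_0+\frac1n\sum_{j\in I}\nu_j.
\]
The summands have disjoint supports, so the squared $L^2$-norm is at most
\[
\|\nu_0\|_2^2+CNn^{-2}h^{-D}\le\|\nu_0\|_2^2+C=:\kappa_0^2.
\]
Moreover, $\|\Sigma-\Sigma_0\|_\op\le N/n\le n^{-(D-d)/(D+d)}$.

\emph{The risk.} Let $\mathcal G$ consist of the functions $\sum_{j\in I}\zeta_j\mathbf 1_{\mathbb B_j}$ with $\zeta_j\in\{-1,1\}$, and draw the signs independently and uniformly. Suppose that the row space of $A$ lies in $\mathcal U$, and let $j$ be visible. The image of $\mathbb B_j$ under $A$ is disjoint from the image of the rest of the support of $\rho_X$. Hence $f_A(Ax)=\zeta_j$ for almost every $x\in\mathbb B_j$. With probability $(1-1/n)^n\ge1/4$, no input falls into $\mathbb B_j$. On this event $\zeta_j$ is still uniform given the sample, so the conditional expectation of $(\hat F(x)-\zeta_j)^2$ is at least one for every $x$. Since $\rho_X(\mathbb B_j)=1/n$, summing over the visible indices bounds the average risk from below by
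\[
\frac{p_0N}{16\,n}\ge c\,n^{-\frac{D-d}{D+d}}.\qedhere
\]
\end{proof}

\end{document}
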